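# Threshold-Feedback Neurodynamic Approaches for L₁-Minimization: Uniform Exponential Convergence on Jointly Connected Digraphs With Bounded Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two Lipschitz, inverse-free neurodynamic approaches are proposed for sparse signal reconstruction by L₁-minimization. They replace the Lagrange multiplier with feedback on the size of the projection box. The measurements may be split over a directed, unbalanced, switching network with bounded weights and delays, provided that it is uniformly jointly strongly connected. For the first approach, with constant gains and a local initialization chosen from bounds on the sensing matrix and the network, the relative error decays exponentially with a rate and a prefactor independent of the consistent observation vector. No restricted isometry, rank, or uniqueness condition is needed. Other initial states with a positive threshold cost only logarithmic extra time, and a universal gain schedule gives error $O(e^{-t/(4\ln(4+t))})$ without tuning. The second approach uses the sparsity level and one sufficiently large parameter. It is globally exponentially stable at every sparse signal under the null space property, and it tolerates noise and signal drift. Two exact examples show that the centralized approaches of Zhao, Liao, He, and Tang admit no such uniform bound and that their row-partitioned collective approach can oscillate forever.**

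***Index Terms*— Collective neurodynamic approaches, exponential convergence, L₁-minimization, sparse signal reconstruction, switching digraphs.**

## I. Introduction

Compressed sensing seeks the sparsest vector that explains a set of linear measurements:
$$\min\ \|x\|_0,\quad \text{s.t. } Ax=b \tag{1}$$
where $A\in R^{m\times n}$ and $b\in\operatorname{range}(A)$. The standard convex substitute for (1) is
$$\min\ \|x\|_1,\quad \text{s.t. } Ax=b. \tag{2}$$
A neurodynamic approach is a differential equation whose output tends to a solution of (2). It is centralized if one processor holds all the data, and collective if the data are shared among communicating agents.

### A. Centralized Neurodynamic Approaches

Let $\Omega=[-1,1]^n$ and $x=w-P_\Omega(w)$. Zhao *et al.* [1, Theorems 1 and 2] establish global convergence, without a rate, for
$$\dot w=-P_\Omega(w)-A^T(\lambda+Ax-b),\qquad \dot\lambda=Ax-b \tag{3}$$
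and
$$\dot w=-P_\Omega(w)-A^T\lambda,\qquad \dot\lambda=Ax-b+A\dot w. \tag{4}$$
A related network appears in [2]. Ozaslan *et al.* [3] later proved semi-global exponential stability of a primal-dual flow for a class of problems containing (2). Saoud [4] obtained a semi-global rate for the penalized problem. The constants in these bounds depend on the problem instance and the initial state. Fixed-time convergence has been pursued with non-Lipschitz vector fields [5].

In discrete time, an error bound yields linear convergence through geometrically decreasing steps, as shown by Goffin [6], or through restarts [7], [8]. We borrow from these works the principle that a step or smoothing parameter should be proportional to the current error. Step sizes based on the distance traveled are used in [9]. Smoothing parameters based on the tail of the iterate are used in reweighted least squares [10], [11]. Our two feedback laws are relatives of these rules.

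### B. Collective Neurodynamic Approaches

The collective approaches in [1] and [3], and the discontinuous finite-time solver in [12], use a fixed undirected graph. The linear rates in [13] and [14] use a fixed mixing matrix. Hard thresholding has been run on time-varying networks with inner consensus loops [15].

Chen *et al.* [16] come closest to our mechanism. They obtain local linear convergence for sharp problems using prescribed geometric steps, doubly stochastic weights, and a common constraint set. On unbalanced switching digraphs, some solution of $Ax=b$ can be found exponentially fast [17], whereas optimization with private constraints has been handled by diminishing steps [18]. A recent method for time-varying digraphs attains $O(1/k)$ with strong convexity and doubly stochastic weights [19]. We know of no earlier exponential bound for (2) on unbalanced switching digraphs with delays that is uniform in $b$.

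The contributions are as follows.

1) For every $A$ and every network satisfying Assumption 1, suitable constant gains reach relative error $\delta$ in time $O(\ln(1/\delta))$, uniformly over all consistent $b$ (Theorem 2 and Corollary 1). On one fixed matrix, (3) and (4) can need time of order at least $\delta^{-1/2}$, however $b$ is rescaled (Example 1).
2) A gain schedule independent of the data and the network gives global convergence at a nearly exponential rate (Corollary 1).
3) Given the sparsity level and a large enough parameter, a one-layer approach is globally exponentially stable and robust under the null space property of the whole matrix (Theorem 3). Thus the network requires no additional measurements.
4) Each agent transmits only its estimate and needs no label or out-degree. By comparison, the convergence claim in [1, Theorem 4] fails even on fixed undirected graphs (Example 2).

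Section II collects the tools. Sections III and IV treat the centralized and collective approaches, Section V gives the examples, and Section VI concludes.

## II. Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$. The solution set and optimal value of (2) are $X^*$ and $f^*$. The magnitudes of the entries of $x$, in decreasing order, are $|x|_{(1)},\dots,|x|_{(n)}$. For $1\le s\le n$, put
$$\varrho_s(x)=\sum_{i>s}|x|_{(i)},\qquad |x|_s=\max\{\|x\|,\ \|x\|_1/\sqrt s\}.$$

### A. Restricted Isometry and Null Space Conditions

*Definition 1 [20]:* The restricted isometry constant $\delta_{2s}(\Phi)$ is the least $\delta$ such that $|\|\Phi v\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $2s$-sparse $v$. The matrix $A$ has the null space property (NSP) of order $s$ if $\|v_S\|_1<\|v_{S^c}\|_1$ whenever $0\ne v\in\ker A$ and $|S|\le s$.

The NSP holds if and only if every $s$-sparse vector is the unique solution of (2) for its own measurements [20, Theorem 4.5]. We use the following standard quantitative form.

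*Lemma 1:* If $A$ has the NSP of order $s$, there are $\omega\in(0,1]$ and $K\ge1$ such that, with $\alpha=\omega\sqrt s$,
$$|z-v|_s\le\frac{\|z\|_1-\|v\|_1+2\varrho_s(v)}{\alpha}+K\|A(z-v)\|\quad\forall z,v\in R^n. \tag{5}$$
If $A=\Phi/\ell$ with $\ell\ge1$ and $\delta_{2s}(\Phi)<4/\sqrt{41}$, then (5) holds with $\omega$ and $K/\ell$ depending only on $\delta_{2s}(\Phi)$.

*Proof:* Let $F(y)=\min_{|S|\le s}(\|y_{S^c}\|_1-\|y_S\|_1)$. Taking for $S$ the $s$ largest entries of $v$ gives $F(z-v)\le\|z\|_1-\|v\|_1+2\varrho_s(v)$. It therefore suffices to show $|y|_s\le F(y)/\alpha+K\|Ay\|$.

On the sphere $|y|_s=1$, the continuous function $F$ is at least some $\alpha\in(0,\sqrt s]$ in a neighborhood of $\ker A$. Outside that neighborhood, $\|Ay\|$ is bounded away from zero, so a large $K$ suffices.

In the second case, [20, Theorem 6.13] gives $\rho\in(0,1)$ and $K_0$, depending only on $\delta_{2s}$, with
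$$\|y_S\|\le\rho\|y_{S^c}\|_1/\sqrt s+K_0\|\Phi y\|\quad\text{for all } y \text{ and } |S|\le s.$$
Hence $F(y)\ge\frac{1-\rho}{2}\|y\|_1-2K_0\sqrt s\|\Phi y\|$. When $S$ holds the $s$ largest entries, $\|y_{S^c}\|\le\|y\|_1/\sqrt s$, so also $\sqrt s|y|_s\le2\|y\|_1+K_0\sqrt s\|\Phi y\|$. Take $\omega=(1-\rho)/4$ and $K=\ell\max\{1,3K_0/\omega\}$. ■

### B. Error Bound

*Definition 2:* Numbers $\alpha>0$ and $K\ge1$ form an *error-bound pair* for $(A,b)$ if
$$\operatorname{dist}(z,X^*)\le(\|z\|_1-f^*)/\alpha+K\|Az-b\|\quad\forall z\in R^n. \tag{6}$$

The pair in (5) is an error-bound pair whenever $b=Av$ with $v$ $s$-sparse. Such pairs also exist without any condition on $A$.

*Lemma 2:* Every $A$ has an error-bound pair that is valid for all $b\in\operatorname{range}(A)$.

*Proof:* The set $X^*$ is defined by $Az=b$ and $g^Tz\le f^*$ for $g\in\{\pm1\}^n$. Hoffman's theorem [21] bounds the distance to a nonempty polyhedron by its constraint violation, times a constant depending only on the coefficient matrix. Thus
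$$\operatorname{dist}(z,X^*)\le H_A\big((\|z\|_1-f^*)_++\|Az-b\|\big).$$
Since $z-A^\dagger(Az-b)$ is feasible, $f^*-\|z\|_1\le\sqrt n\|A^\dagger\|\|Az-b\|$. Take $\alpha=1/H_A$ and $K=\max\{1,H_A(1+\sqrt n\|A^\dagger\|)\}$. ■

### C. Projection Operator

For a threshold $\tau\ge0$, let $P_\tau$ be the projection onto $[-\tau,\tau]^n$. If $p=P_\tau(x)$ and $z=x-p$, then $p^Tz=\tau\|z\|_1$ and $\|p\|_\infty\le\tau$. Consequently,
$$p^T(x-v)\ge\|p\|^2+\tau(\|z\|_1-\|v\|_1)\quad\forall v\in R^n. \tag{7}$$

### D. Switching Digraphs

There are $h$ agents. Agent $k$ hears agent $j$ with measurable weight $a_{kj}(t)\ge0$ and measurable delay $\Delta_{kj}(t)$. Write
$$(\mathcal N\xi)_k(t)=\sum_j a_{kj}(t)\big(\xi_j(t-\Delta_{kj}(t))-\xi_k(t)\big).$$

*Assumption 1:* There are $\bar a,\Delta\ge0$, $T\ge1$, and $a_0\in(0,1]$ such that $\sum_ja_{kj}\le\bar a$ and $0\le\Delta_{kj}\le\Delta$. Moreover, for every $t\ge0$, the arcs $j\to k$ with $\int_t^{t+T}a_{kj}\ge a_0$ form a strongly connected digraph.

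Set
$$T_0=h(T+\Delta),\quad \theta=a_0^{h-1}e^{-\bar aT_0},\quad \mu=\frac{\theta}{2T_0},\quad \gamma=\frac{\theta\mu}{8h},$$
$$C_1=\frac{10^4h^2}{\theta\mu},\qquad C_2=\frac{162h}{\gamma\mu}.$$
The letter $C$ denotes constants depending only on $h,\bar a,\Delta,T,a_0$. For a single agent, take $\bar a=\Delta=0$ and $T=1$, so that all these constants are absolute. Let $\operatorname{osc}_t\xi$ be the diameter of $\{\xi_k(t'):1\le k\le h,\ t-\Delta\le t'\le t\}$.

The next lemma combines the classical contraction argument for consensus [22], [23] with a delayed version of absolute probability weights [24].

*Lemma 3:* Under Assumption 1, there are probability measures $\mathcal M_t$ on $\{1,\dots,h\}\times[t-\Delta,t]$ and measurable weights $\pi_k(t)\ge\theta$, with $\sum_k\pi_k\le1$, that have the following property. Let $\xi$ be continuous on $[-\Delta,\infty)$ and locally absolutely continuous on $[0,\infty)$, and put $u=\dot\xi-\mathcal N\xi$. Then the mean $\mathcal M_t\xi$ and the oscillation satisfy
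$$\mathcal M_t\xi=\mathcal M_0\xi+\int_0^t\sum_k\pi_ku_k\,dt', \tag{8}$$
$$\operatorname{osc}_t\xi\le2e^{-\mu t}\operatorname{osc}_0\xi+2\int_0^te^{-\mu(t-t')}\sum_k\|u_k(t')\|\,dt'. \tag{9}$$

*Proof:* Consider the scalar equation $\dot\xi=\mathcal N\xi$, started at $t_0$ from a bounded Borel history. After multiplication by $e^{\bar a(t-t_0)}$, all its coefficients are nonnegative. Picard iteration therefore gives a unique solution and shows that nonnegativity is preserved. Constants are solutions, so every solution stays between the bounds of its history.

Suppose $\xi\ge0$ and $\xi_j(t_0)\ge1$ for some $j$. The functions $\psi_k=e^{\bar a(t-t_0)}\xi_k$ satisfy
$$\dot\psi_k\ge\sum_la_{kl}\psi_l(t-\Delta_{kl})\ge0.$$
By strong connectivity and induction on $i<h$, at least $i+1$ agents have $\psi_k\ge a_0^i$ from time $t_0+i(T+\Delta)$ onward. Thus every $\xi_k\ge\theta$ on $[t_0+T_0-\Delta,t_0+T_0]$.

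For a general history, apply this to a multiple of $\xi-\inf\xi$ or $\sup\xi-\xi$. The oscillation contracts by a factor $1-\theta/2$ in time $T_0$, and so
$$\operatorname{osc}_t\xi\le2e^{-\mu(t-t_0)}\operatorname{osc}_{t_0}\xi.$$
All agents therefore have a common limit. On continuous histories this limit is a positive linear functional that fixes constants, and it defines $\mathcal M_{t_0}$.

Let $\Psi_j(\cdot,t_0)$ be the solution that vanishes before $t_0$ and equals the $j$th unit vector at $t_0$. Let $\pi_j(t_0)$ be its limit. The preceding bounds give $\pi_j\ge\theta$ and $\sum_j\pi_j\le1$, and Picard iteration gives joint measurability of $\Psi_j$. A forced solution equals the unforced one plus $\int_0^t\sum_j\Psi_j(t,t')u_j(t')dt'$, which proves (9). Switching off $u$ at time $t$ and passing to the limit proves (8). For vector signals, take inner products with unit vectors. ■

## III. Centralized Neurodynamic Approaches for Problem (2)

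Scale the equations so that $\|A\|\le1$. The first approach, with gains $\epsilon,\kappa>0$, is
$$\begin{cases}\dot x=u,\qquad u=-P_\tau(x)-A^T(Ax-b)\\ \dot c=\epsilon(x-c)\\ \dot\tau=\epsilon\big(\kappa\|x-c\|+\kappa\|u\|-\tau\big).\end{cases} \tag{10}$$
The second uses the sparsity level $s$ and a parameter $M>0$:
$$\dot x=-P_{\mathcal T(x)}(x)-A^T(Ax-b),\qquad \mathcal T(x)=\max_{s\le j\le n}\frac{\sum_{i=s+1}^j|x|_{(i)}}{M+j-s}. \tag{11}$$
Like (3) and (4), each needs one product with $A$ and one with $A^T$ per evaluation.

*Remark 1:* For fixed $\tau$, the $x$-equation is the gradient flow of a Huber-penalized least-squares function. A large threshold causes bias, and a small one causes slow progress. In (10), a threshold that is too small produces a sustained drift of $x$. The filter $c$ detects this drift, and $\tau$ grows exponentially. Once the error is comparable to the bias, both decay together.

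*Lemma 4:* Suppose (5) holds. Let $\tau=\mathcal T(x)$, $z=x-P_\tau(x)$, and $\nu=\alpha^2/M$. For any $v$, put $Q=K\|A(z-v)\|+2\varrho_s(v)/\alpha$. Then
$$\tau(\|z\|_1-\|v\|_1)\ge\nu\Big(\tfrac12\|z-v\|^2-\tfrac3\omega Q^2\Big). \tag{12}$$

*Proof:* The definition of $\mathcal T$ gives
$$\varrho_s(z)=\max_{j\ge s}\sum_{i=s+1}^j(|x|_{(i)}-\tau)=M\tau.$$
Put $y=M\tau/\alpha$ and $d=|z-v|_s$. By (5), the left side of (12) is at least $\nu y(d-Q)$. Averaging (5) with its version in which $z$ and $v$ are exchanged gives $d\le y+Q$. Also, $\varrho_s(z)\le\|z-v\|_1+\varrho_s(v)$ gives $y\le d/\omega+Q$.

If $d\ge Q$, then $y(d-Q)\ge(d-Q)^2\ge d^2/2-Q^2$. If $d<Q$, then $y(d-Q)\ge-2Q^2/\omega\ge d^2/2-3Q^2/\omega$. ■

*Theorem 1:* Let $\|A\|\le1$. The following hold with absolute constants $C,C_1,C_2$.

1) Let $(\alpha,K)$ be as in Lemma 2, $\epsilon=C_1^{-4}K^{-2}$, and $\kappa=C_1\epsilon/\alpha$. For any $b\in\operatorname{range}(A)$, start (10) at $x=c=0$ and $\tau=\|b\|/(\alpha K)$. Then there is $x^\infty\in X^*$ with
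$$\|x(t)-x^\infty\|\le CKe^{-\epsilon t/4}\|x^\infty\|.$$
2) Suppose (5) holds, $M\ge C_2sK^2$, and $b=Ax^\circ$ with $x^\circ$ $s$-sparse. Then every solution of (11) satisfies
$$\|x(t)-x^\circ\|\le Ce^{-\alpha^2t/(8M)}\|x(0)-x^\circ\|.$$

*Proof:* These are the cases $h=1$ of Corollary 1 and Theorem 3 below. ■

## IV. Collective Neurodynamic Approaches for Problem (2)

Agent $k$ holds a block of rows $(A_k,b_k)$. Throughout this section, Assumption 1 holds and $\|A_k\|\le1$. Each agent can arrange the latter by scaling its own equations, and the constants $\alpha,K$ refer to the scaled matrix. The estimates obey
$$\dot x_k=u_k+(\mathcal Nx)_k,\qquad u_k=-P_{\tau_k}(x_k)-A_k^T(A_kx_k-b_k). \tag{13}$$
The thresholds are private. They are generated either by
$$\dot c_k=\epsilon(x_k-c_k),\qquad \dot\tau_k=\epsilon\big(\kappa\|x_k-c_k\|+\kappa\|u_k\|-\tau_k\big) \tag{14}$$
with $\tau_k(0)\ge0$, or by
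$$\tau_k=\mathcal T(x_k). \tag{15}$$
Both systems preserve $\tau_k\ge0$ and are globally Lipschitz in the state. Hence each has a unique global solution for every continuous history of $x$ on $[-\Delta,0]$. Differential relations below hold almost everywhere.

Write $p_k=P_{\tau_k}(x_k)$, $z_k=x_k-p_k$, $r_k=A_kx_k-b_k$, and $\bar x=\mathcal M_tx$. Define
$$\dot\eta=-\mu\eta+2\sum_k\|u_k\|,\qquad \eta(0)=2\operatorname{osc}_0x. \tag{16}$$
By (9), $\operatorname{osc}_tx\le\eta(t)$. Finally, put
$$q^2=\eta^2+\sum_k(\|p_k\|^2+\|r_k\|^2),\qquad V(t,v)=\mathcal M_t\|x-v\|^2+\gamma\eta^2.$$
The variance identity gives
$$V(t,v)=\|\bar x-v\|^2+N(t),\qquad \gamma\eta^2\le N\le2\eta^2, \tag{17}$$
where $N$ does not depend on $v$.

*Lemma 5:* Let (13) hold with any thresholds $\tau_k(t)\ge0$ and any measurable, locally bounded $b(t)$. For almost every $t$ and all $v$,
$$\partial_tV\le-\gamma\mu q^2+2q\|Av-b\|-2\sum_k\pi_k\tau_k(\|z_k\|_1-\|v\|_1). \tag{18}$$
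Moreover,
$$\|x_k-v\|^2\le2V/\gamma,\qquad \|z_k-v\|\ge\sqrt V-3q,\qquad \|Az_k-b\|\le2\sqrt h\,q. \tag{19}$$

*Proof:* By convexity,
$$\tfrac{d}{dt}\|x_k-v\|^2-(\mathcal N\|x-v\|^2)_k\le2(x_k-v)^Tu_k.$$
By (7),
$$(x_k-v)^Tu_k\le-\|p_k\|^2-\|r_k\|^2+r_k^T(A_kv-b_k)-\tau_k(\|z_k\|_1-\|v\|_1).$$
Since $(\sum_k\|u_k\|)^2\le2h(q^2-\eta^2)$, equation (16) gives
$$\tfrac{d}{dt}\gamma\eta^2\le-\gamma\mu\eta^2+\theta(q^2-\eta^2).$$
Apply (8) to $\|x_k-v\|^2$, add the last inequality, and use $1\ge\pi_k\ge\theta\ge\gamma\mu$. This proves (18) for each $v$. By (17), both sides are continuous in $v$, so one null set serves for all $v$.

The first two bounds in (19) follow from (17), $\|x_k-\bar x\|\le\eta$, and $(1+\sqrt2)\eta+\|p_k\|\le3q$. The third follows from $\|A_jz_k-b_j\|\le\|r_j\|+\eta+\|p_k\|$. ■

The main result allows slowly varying gains. Constant gains are a special case.

*Theorem 2:* Let $b\in\operatorname{range}(A)$, and let $(\alpha,K)$ be an error-bound pair. Let $\epsilon(t)>0$ be continuously differentiable and $\kappa(t)$ continuous, with
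$$-\frac{\epsilon^2}{4}\le\dot\epsilon\le0,\qquad C_1\epsilon\le\alpha\kappa\le\frac{\sqrt\epsilon}{C_1K}. \tag{20}$$
Start (13), (14) from any state with $\tau_0:=\sum_k\tau_k(0)>0$. Choose $x^*\in X^*$ and $R$ so that the initial histories of all $x_k$, and all $c_k(0)$, lie within distance $R$ of $x^*$. Then there is $x^\infty\in X^*$ such that, for all $k$ and $t\ge0$,
$$\|x_k(t)-x^\infty\|\le C\Big(R+\frac{\alpha K\tau_0}{\sqrt{\epsilon(0)}}\Big)\min\Big\{1,\ \Big(1+\frac{R}{\alpha K^2\tau_0}\Big)e^{-\frac14\int_0^t\epsilon}\Big\}. \tag{21}$$

*Proof:* Put $I(t)=\int_0^t\epsilon$. This tends to infinity because $(1/\epsilon)'\le1/4$. Define
$$\sigma=\theta\alpha\sum_k\tau_k,\qquad Y=\sum_k(\|x_k-c_k\|+\|u_k\|),$$
$$\beta=\theta\alpha\kappa,\qquad B=\frac{25hK^2}{\theta^2\gamma\mu},\qquad J=\frac{10^4}{\mu}.$$
Then $\dot\sigma=\epsilon(\beta Y-\sigma)$, so $\sigma$ stays positive. Condition (20) forces $\epsilon\le C_1^{-4}K^{-2}$. Substituting the value of $C_1$ gives
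$$\beta\ge J\epsilon,\qquad128h^2B\beta^2\le\epsilon,\qquad4hB\epsilon\le\gamma. \tag{22}$$
In particular, $\beta\le1$ and $\epsilon\le\gamma\mu\le\mu/2$.

*Step 1: A scalar inequality for the network.* Let $\hat x$ be the projection of $\bar x$ onto $X^*$, and let $D\ge0$ be given by
$$D^2=V(t,\hat x)=\min_{v\in X^*}V(t,v).$$
By (6) and (19), $\|z_k\|_1-f^*\ge\alpha(D-5K\sqrt h\,q)$. Also, $\sigma\le\alpha\sum_k\pi_k\tau_k\le\sigma/\theta$. For every $v\in X^*$, (18) and Young's inequality therefore yield
$$\partial_tV(t,v)\le-\tfrac12\gamma\mu q^2-2\sigma(D-B\sigma). \tag{23}$$
The squared distance to $X^*$ has gradient $2(\bar x-\hat x)$ at $\bar x$, so the same bound holds for $\frac{d}{dt}D^2$. Consequently,
$$\dot D\le-\sigma/2\quad\text{wherever } D>2B\sigma. \tag{24}$$
On that set, $\frac{d}{dt}(D-2B\sigma)\le-\sigma/2+2B\epsilon\sigma\le0$.

Let $t_1=\inf\{t\ge0:D\le2B\sigma\}$. We have shown that $D\le2B\sigma$ for all $t\ge t_1$. Before $t_1$, both $D$ and $V(t,x^*)$ are nonincreasing.

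*Step 2: The first phase is short.* Put $\Lambda=1+D(0)/(B\sigma(0))$. We claim that
$$I(t_1)\le3\ln\Lambda+2. \tag{25}$$
Since $\dot\sigma\ge J\epsilon^2Y-\epsilon\sigma$ and $\epsilon$ is nonincreasing,
$$\sigma(t)\ge\sigma(0)e^{-I(t)}+J\epsilon(t)^2\int_0^te^{-\mu(t-t')}Y(t')\,dt'.$$
By (17) and (22), $J\epsilon^2\eta(0)\le\epsilon D(0)/\sqrt\gamma\le\Lambda\sigma(0)$. Moreover, $\mu t\ge2I(t)$. Comparison with (16) now gives
$$J\epsilon^2\eta\le2\sigma\quad\text{whenever } I(t)\ge\ln\Lambda. \tag{26}$$

Take $[t',t'']\subset[0,t_1)$ with $I(t')\ge\ln\Lambda$ and $I(t'')=I(t')+2$. Write $\epsilon_*=\epsilon(t')$. By (20), $e^{-1/2}\epsilon_*\le\epsilon\le\epsilon_*$ on this interval.

Let $d_1=\operatorname{dist}(c_1,X^*)$. Then $|\dot d_1|\le\epsilon_*Y$, and (17) gives $|D-d_1|\le Y+3\eta$. The function $\varphi=1-|I-I(t')-1|$ vanishes at both endpoints and satisfies $0\le\varphi\le1$ and $|\dot\varphi|\le\epsilon_*$. Multiply (24) by $\varphi$ and integrate by parts over $[t',t'']$:
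$$\frac12\int\varphi\sigma\le\int\dot\varphi(D-d_1)-\int\varphi\dot d_1\le\epsilon_*\int(2Y+3\eta).$$
Because $\sigma\ge\sigma(t')e^{-(I-I(t'))}$, the left side is at least
$$\frac{(1-e^{-1})^2\sigma(t')}{2\epsilon_*}\ge\frac{\sigma(t')}{6\epsilon_*}.$$
Equation (16) gives $\mu\int\eta\le\eta(t')+2\int Y$. Using (26) and $\mu\le1/2$, we obtain
$$\frac{\sigma(t')}{6\epsilon_*}\le\frac{7\epsilon_*}{\mu}\int Y+\frac{6\sigma(t')}{10^4\epsilon_*}.$$
Hence $\int Y\ge\mu\sigma(t')/(49\epsilon_*^2)$, and
$$\sigma(t'')\ge e^{-3}J\epsilon_*^2\int Y\ge\frac{10^4}{49e^3}\sigma(t')\ge e^2\sigma(t').$$

When $I=\ln\Lambda$, we have $\sigma\ge\sigma(0)/\Lambda$. If $I$ reaches $\ln\Lambda+2j$ before $t_1$ for an integer $j\ge0$, then at that time
$$e^{2j}\sigma(0)/\Lambda\le\sigma\le D(0)/(2B)\le\Lambda\sigma(0).$$
Thus $j\le\ln\Lambda$, which proves (25).

*Step 3: A Lyapunov function.* To allow for nonunique solutions, use the moving reference
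$$\dot v=\epsilon(\hat x-v),\qquad v(0)=x^*.$$
By convexity, $v(t)\in X^*$. Put $H=\|\hat x-v\|^2$, $G=\sum_k\|c_k-v\|^2$, and
$$\mathcal E=V(t,v(t))+G+8B\sigma^2/\epsilon.$$
The projection inequality gives $(\bar x-v)^T(\hat x-v)\ge H$. Together with (23), (19), and (20), this yields
$$\begin{aligned}
\tfrac{d}{dt}V(t,v(t))&\le-\tfrac12\gamma\mu q^2-2\sigma D+2B\sigma^2-2\epsilon H,\\
\dot G&\le\epsilon(2hD^2/\gamma-G),\\
\tfrac{d}{dt}(8B\sigma^2/\epsilon)&\le8B\beta^2Y^2-6B\sigma^2.
\end{aligned}$$
Splitting $x_k-c_k=(x_k-\hat x)+(\hat x-v)+(v-c_k)$ gives
$$Y^2\le8h^2(D^2/\gamma+H+G+q^2).$$
By (22), therefore, $8B\beta^2Y^2\le\frac\epsilon2(D^2/\gamma+H+G+q^2)$. Add the three inequalities, and use $\epsilon\le\gamma\mu$ and $V(t,v)\le2D^2+2H$. The result is
$$\dot{\mathcal E}\le-\frac\epsilon2\mathcal E+\frac{4h\epsilon}{\gamma}D^2-2\sigma D. \tag{27}$$
Before $t_1$, we have $D^2\le D(0)^2\le\mathcal E(0)$, so $\mathcal E\le8h\mathcal E(0)/\gamma$. After $t_1$, the bound $D\le2B\sigma$ and (22) reduce (27) to $\dot{\mathcal E}\le-\epsilon\mathcal E/2$.

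*Step 4: Convergence to one solution.* We have $\|\dot v\|\le\epsilon\|\bar x-v\|\le\epsilon\sqrt{\mathcal E}$. Hence $v$ has a limit $x^\infty\in X^*$, and
$$\|v(t)-x^\infty\|\le4\sqrt{\mathcal E(t)}\quad\text{for } t\ge t_1.$$
For $t\le t_1$, Step 1 gives $V(t,x^*)\le\mathcal E(0)$. Thus $\hat x$, and with it $v$, stays within $\sqrt{\mathcal E(0)}$ of $x^*$. Combining these facts with (19) gives
$$\|x_k(t)-x^\infty\|\le C\sqrt{\mathcal E(0)}\,e^{-(I(t)-I(t_1))_+/4}.$$
Finally, $V(0,x^*)\le2R^2$. Therefore $\sqrt{\mathcal E(0)}\le C(R+\alpha K\tau_0/\sqrt{\epsilon(0)})$ and $\Lambda\le1+R/(\alpha K^2\tau_0)$. Inequality (25) now yields (21). ■

*Corollary 1:* Consider (13), (14) with $b\in\operatorname{range}(A)$.

1) Given an error-bound pair, take $\epsilon=C_1^{-4}K^{-2}$ and $\kappa=C_1\epsilon/\alpha$. Start from zero histories, $c_k(0)=0$, and $\tau_k(0)=\|b_k\|/(\alpha K)$. Then, for some $x^\infty\in X^*$,
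$$\|x_k(t)-x^\infty\|\le CKe^{-\epsilon t/4}\|x^\infty\|. \tag{28}$$
With the pair from Lemma 2, the same gains and constants serve for every $b$.
2) Take $\epsilon(t)=1/\ln(4+t)$ and $\kappa=\epsilon^{3/4}$. From every initial state with $\tau_0>0$, all agents converge to one point of $X^*$ with error $O(e^{-t/(4\ln(4+t))})$. The implied constant depends on the data, the network, and the initial state.

*Proof:* 1) If $b=0$, the state remains zero. Otherwise, (6) at $z=0$ allows $R=K\|b\|$. We also have
$$K\|b\|\le\alpha K^2\tau_0\le\sqrt hK\|b\|,\qquad\|b\|\le\sqrt h\|x^\infty\|.$$
Substitute these into (21).

2) The first condition in (20) always holds. Since $\epsilon\to0$, the second holds after some time $t_*$. The sum of the thresholds is still positive at $t_*$. Apply Theorem 2 from $t_*$, and use $\int_{t_*}^t\epsilon\ge(t-t_*)/\ln(4+t)$. ■

*Remark 2:* The hypothesis $\tau_0>0$ is needed, because any feasible consensus state with $c_k=x_k$ and zero thresholds is an equilibrium. The order $K^{-2}$ of the rate cannot be improved in general by another threshold law for (13). Indeed, for $n=h=1$ and $A\in(0,1]$, the pair $(1,2/A)$ satisfies (6). If $b>0$ and $x(0)=0$, then $\dot x\le A^2(x^*-x)$, so the relative error is at least $e^{-4t/K^2}$.

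When the sparsity level is known, the law (15) removes the restriction on the initial state and also handles perturbed data.

*Theorem 3:* Let $A$ have the NSP of order $s$, with $\omega,K$ as in (5). Let $M\ge C_2sK^2$ and $\nu=\omega^2s/M$. Suppose $b(t)=Ax^\circ(t)+\zeta(t)$, where $x^\circ$ is locally Lipschitz and $\zeta$ is measurable and locally bounded. If the initial histories lie within distance $R$ of $x^\circ(0)$, then the solution of (13), (15) satisfies
$$\|x_k(t)-x^\circ(t)\|\le CRe^{-\theta\nu t/8}+C\operatorname*{ess\,sup}_{[0,t]}\Big(\frac{\|\zeta\|}{\sqrt\nu}+\frac{\varrho_s(x^\circ)}{\sqrt{\omega^3s}}+\frac{\|\dot x^\circ\|}{\nu}\Big). \tag{29}$$
In particular, a constant $s$-sparse signal measured without noise is a globally exponentially stable equilibrium.

*Proof:* Write $V=V(t,x^\circ(t))$ and $\varrho=\varrho_s(x^\circ)$. Apply Lemma 4 to each agent with $v=x^\circ$. By (19),
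$$\|z_k-x^\circ\|^2\ge V/2-9q^2,\qquad Q_k^2\le12hK^2q^2+3K^2\|\zeta\|^2+12\varrho^2/\alpha^2.$$
The last term of (18) is therefore at most
$$-\frac{\theta\nu}{2}V+\frac\nu\omega\Big(81hK^2q^2+18K^2\|\zeta\|^2+\frac{72\varrho^2}{\alpha^2}\Big).$$
The choice of $M$ gives $81hK^2\nu/\omega\le\gamma\mu/2$. By (17), the motion of $x^\circ$ adds at most $2\sqrt V\|\dot x^\circ\|$ to $\dot V$. Apply Young's inequality to this term and to $2q\|\zeta\|$ to obtain
$$\dot V\le-\frac{\theta\nu}{4}V+C\Big(\|\zeta\|^2+\frac{\nu\varrho^2}{\omega^3s}+\frac{\|\dot x^\circ\|^2}{\nu}\Big).$$
Integrate, and use $V(0)\le2R^2$ and (19). ■

*Remark 3:* Suppose $\delta_{2s}(\Phi)<4/\sqrt{41}$, which covers the condition $\delta_{2s}<\sqrt2-1$ quoted in [1]. Take $A=\Phi/\ell$ with $\ell=\max\{1,\|\Phi\|\}$. For $s$-sparse signals, Lemma 1 shows that Corollary 1, part 1, and Theorem 3 with $M=C_2sK^2$ both give a rate of order $\ell^{-2}$. The proportionality constant depends only on $\delta_{2s}$ and the network.

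For a normalized Gaussian matrix with $m\le n$, a universal multiple of $s\ln(en/s)$ rows in total suffices with high probability, and $\ell^2=O(n/m)$ [20, Ch. 9]. At a fixed ratio $m/n$, the rate is then independent of the dimension and of the signal amplitudes.

## V. Examples

The following comparisons with [1] are computed exactly, in place of simulations.

*Example 1 (No uniform rate for (3) and (4)):* For $0<\delta\le1/3$ and any scale $L>0$, let
$$A=\begin{pmatrix}1&0&0\\0&2/3&1/3\end{pmatrix},\qquad x^*=L(\delta,1,0)^T,\qquad b=Ax^*.$$
The unique solution of (2) is $x^*$. Start (3) or (4) at zero.

While $|w_1|\le1$, system (3) gives $w_1=L\delta t$, and system (4) gives $\dot w_1=-2w_1+L\delta t$. In both cases, $x_1=0$ for $t\le1/(L\delta)$.

For $g=(0,1,-2)^T\in\ker A$, both systems give $|g^T\dot w|=|g^TP_\Omega(w)|\le3$. Hence $|g^Tx|\le3(t+1)$, whereas $g^Tx^*=L$.

Thus $\|x(t)-x^*\|\le L\delta/2$ requires both $t\ge1/(L\delta)$ and $t+1\ge L/6$. Multiplying these bounds gives
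$$t\ge(6\delta)^{-1/2}-1\quad\text{for every } L.$$
By Theorem 1, approach (10) reaches the same accuracy in time $O(\ln(1/\delta))$.

*Example 2 (Persistent oscillation):* Let $\mathcal L$ be the Laplacian of a connected undirected graph, acting blockwise. The collective approach [1, eq. (27)] has $x_k=w_k-P_\Omega(w_k)$ and
$$\dot y=\mathcal Lx,\qquad\dot w_k=-P_\Omega(w_k)-A_k^T\lambda_k-(\mathcal L(y+\dot y))_k,\qquad\dot\lambda_k=A_kx_k-b_k.$$
Let $A$ have entries $\pm m^{-1/2}$ and no two parallel columns, and split its rows equally. Take $b=Ae_1$, where $e_1$ is the first unit vector. Then $g=A^Tb$ has $g_1=1$ and $|g_i|<1$ for $i>1$, so $e_1$ is the unique solution of (2).

The vectors $hA_k^Tb_k-g$ sum to zero. Hence there is a constant $y$ with $(\mathcal Ly)_k=hA_k^Tb_k-g$. For $0<\delta<1-\max_{i>1}|g_i|$ and $\phi=t/\sqrt h$, set
$$x_k=(1+\delta\cos\phi)e_1,\qquad\lambda_k=(\delta\sqrt h\sin\phi-h)b_k.$$
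The equations for $y$ and $\lambda$ hold, and the remaining equation becomes
$$\dot w_k=g-P_\Omega(w_k)-\delta\sqrt h\sin\phi\,A_k^Tb_k.$$
Since $\|b_k\|^2=1/h$, its first coordinate is solved by $2+\delta\cos\phi$. Since $\|A_k^Tb_k\|_\infty\le1/h$, the other coordinates remain in $(-1,1)$ when started at zero. This produces the stated $x_k$, which never converges. Thus [1, Theorem 4] is false as stated.

## VI. Conclusion

Feedback on the projection threshold strengthens the asymptotic convergence in [1] to an exponential bound that, with suitable gains, is uniform in the observations. The bound holds on unbalanced switching digraphs with delays under Assumption 1. Under the null space property, a second feedback law gives global exponential stability and robust tracking.

The constant gains require bounds on the matrix and the network, while the universal schedule requires a common clock and loses a logarithm in the exponent. Our network constants are conservative and deteriorate at least exponentially with $h$. On a single processor, restarted discrete methods [7], [8] have a better dependence on the conditioning. Acceleration on switching digraphs, and the column partition also studied in [1], are not treated here.
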